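# A Lower Bound for Semi-External Collaborative Filtering with the Edges Stored Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubhashi, Laura and Panconesi find a planted partition of people and movies with an algorithm that keeps the edges on disk twice, sorted once by people and once by movies. We show how weak a signal can be handled by scanning these two files. We consider the dense planted bisection with $m$ people, $m$ movies and edge probabilities that differ by $\sqrt{\lambda/m}$, where $2\le\lambda\le\log m$. The files are read-only and are scanned one at a time. Every algorithm with $m^{3/2-\epsilon}$ bits of memory needs $\Omega(\epsilon\log m/(\lambda^2\log\lambda))$ scans to beat a random guess by a constant margin. For $\lambda$ above a constant, this is tight up to the factor $\log\lambda$. In particular, for every sufficiently large constant $\lambda$, the number of scans needed is $\Theta(\log m)$. The main difficulty is that each edge is seen from both of its ends, so the stream does not split into independent pieces. We also give an application to broadcast protocols.

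## 1 Introduction

In the planted model of collaborative filtering, people and movies carry hidden colors. A person is joined to a movie with probability $p$ if their colors agree, and with probability $r<p$ otherwise. Dubhashi, Laura and Panconesi [5], building on Condon and Karp [3], give a linear time algorithm for finding the colors when $p-r\ge m^{-1/2+\epsilon}$, where $m$ is the number of movies. Their implementation is *semi-external*: main memory holds a few words per vertex, and the edges stay on disk. Since the algorithm uses movies to classify people and people to classify movies, the disk holds two copies of the edge list, one sorted by each category.

With the whole graph in memory, spectral methods classify 99 percent of the vertices as soon as $p-r$ is a large constant times $m^{-1/2}$. It is natural to ask whether a semi-external algorithm can do the same with a bounded number of scans.

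In this paper we show that it cannot, however large the constant. Take $m$ people and $m$ movies, let $p$ and $r$ be bounded away from 0 and 1, and let $\lambda=m(p-r)^2$ lie between 2 and $\log m$. As in [3, 5], we measure progress by the *color imbalance* of the computed partition. This is of order $\sqrt m$ for a random guess and of order $m$ for a useful answer. We prove that after $P$ scans of the two files with $S\ge m$ bits of memory, the imbalance is with high probability at most
$$
\sqrt m\;S^{1/3}\;\lambda^{O(\lambda^2P)} .
$$
The algorithm may choose adaptively which file to scan next, and its computing time is not limited.

For memory $m^{3/2-\epsilon}$, this bound and a simple algorithm have two consequences.

- If $\lambda$ is a sufficiently large constant, then $\Theta(\log m)$ scans are necessary and sufficient for an imbalance of order $m$.
- A bounded number of scans requires $p-r=\Omega\big(m^{-1/2}(\log m/\log\log m)^{1/4}\big)$, and $p-r=m^{-1/2}(\log m)^{1/4}$ is enough.

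The simple algorithm reads only one file. So for large constant $\lambda$, the second copy of the edges saves at most a constant factor in the number of scans.

### 1.1 Relation to Past Research

Recovery thresholds for the bipartite model without a memory bound were studied by Florescu and Perkins [7] and by Ndaoud, Sigalla and Tsybakov [14]. Streaming algorithms for planted partitions appear in [15, 17]. Our algorithm is a variant of the block power method of Mitliagkas, Caramanis and Jain [13]. We include it only to show that the lower bound is nearly tight.

The closest published lower bounds that we know restrict how the matrix is examined. Simchowitz, El Alaoui and Recht [16] show that finding a planted direction takes logarithmically many matrix-vector products. Kacham and Woodruff [11] treat rounds of general linear measurements. Our plan of showing that knowledge of the planted vector grows at most geometrically comes from [16]. Here, however, a scan may compute any function that fits in memory.

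Dudeja and Hsu [6] and Garg, Hastings, Pabbaraju and Sharan [8] prove memory bounds for general multi-pass algorithms on planted problems. In their setting the input is a sequence of samples, and every pass presents the same samples. Worst-case graph streaming bounds such as [10] likewise divide the edges among players with disjoint inputs. With two files, a player holding some people and a player holding some movies share edges, much as in the number-on-the-forehead model [1]. We cannot make the shared edges public, because for large $\lambda$ they reveal the partition.

Two of our tools are adapted from communication complexity. We divide sets into *spread* pieces by a density increment, a notion used by Kelley, Lovett and Meka [12]. We also use a version, for Gaussian subspaces, of the density-restoring partition of Göös, Pitassi and Watson [9]. The main new step is to treat the two files differently. The first tool is applied to messages about people, and the second to messages about movies. This keeps the costs of the decompositions from compounding when the algorithm alternates between the files.

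## 2 Planted Models and Scans

There are $m$ people and $m$ movies, with $m$ even. Their colors are independent, uniformly random vectors $u,v\in\{\pm1\}^m$, each with sum zero. The entries of the adjacency matrix $A$ are independent given the colors. We have $A_{xy}=1$ with probability $p$ if $u_x=v_y$, and with probability $r<p$ otherwise.

Throughout we assume, for a fixed $\kappa>0$, that
$$
\kappa\le r<p\le1-\kappa,\qquad \lambda:=\max\{2,\;m(p-r)^2\}\le\log m .
$$
Constants may depend on $\kappa$, and $m$ is sufficiently large. Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

An output is a pair $\hat u,\hat v\in\{-1,0,1\}^m$, where 0 marks an unclassified vertex. Its *imbalance* is
$$
\max\{|\langle\hat u,u\rangle|,\;|\langle\hat v,v\rangle|\}.
$$

The *people file* lists the rows of $A$ in order, and the *movie file* lists the columns. A *scan* reads one file from start to finish. An algorithm has $S$ bits of memory, which hold the output at the end. It may use any amount of time and randomness, but it does not write to the disk.

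We prove the lower bound in a stronger model. Divide the people into $B$ consecutive groups of size $k=m/B$, and do the same for the movies. (If $B$ does not divide $m$, the sizes differ by one, which affects none of the estimates.) The matrix then consists of $B$ *row blocks* and $B$ *column blocks*, which meet in $B^2$ *cells*.

A *block protocol* has one player for each row block and one for each column block. In each of $T$ turns, one player, determined by the earlier messages, announces $S$ bits that depend on that player's block and on the earlier messages. The output is a function of all the messages. By announcing the contents of the memory, the players simulate a scan in $B$ turns.

This model includes the algorithm of [5]. Its first phase examines $O(m^{1-\epsilon/2})$ people. By symmetry these can be the first ones, so the phase fits in one turn for the value of $B$ used below. Each later phase is one scan.

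## 3 The Algorithm

Let $X$ be the matrix with entries $2A_{xy}-(p+r)$. Put $b=\lfloor c\lambda^2\rfloor$ for a small constant $c$. Let $X_1,\dots,X_b$ be consecutive groups of $g=\lfloor m/b\rfloor$ rows of $X$, with indices taken modulo $b$.

**Phase 1.** Choose a random unit vector $z\in\mathbb R^g$ and set $x=X_1^{\mathsf T}z$. For $i=2,\dots,t+1$, where $t=\lceil\log m\rceil$, replace $x$ by $X_i^{\mathsf T}X_ix/(\lambda g)$.

**Phase 2.** Output the signs of $X^{\mathsf T}Xx$ for the movies and the signs of $XX^{\mathsf T}Xx$ for the people.

Each product can be accumulated row by row, so one scan performs $b$ steps of Phase 1.

**Proposition 1.** *Suppose that $p,r$ are known and that $\lambda$ exceeds a sufficiently large constant. The algorithm uses $O(m\log m)$ bits and $O(1+\lambda^{-2}\log m)$ scans of the people file. With probability $1-o(1)$, it misclassifies an $O(1/\lambda)$ fraction of each category, up to exchanging the colors.*

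*Proof.* Let $\bar u,\bar v$ be $u,v$ scaled to unit length, and let $e_i$ be the restriction of $u$ to group $i$, also scaled to unit length. Then
$$
X=\sqrt{\lambda m}\,\bar u\bar v^{\mathsf T}+N,\qquad X_i=\sqrt{\lambda g}\,e_i\bar v^{\mathsf T}+N_i,
$$
where $N$ has independent, bounded, centered entries. Hoeffding's inequality and a union bound over nets give, with probability $1-o(1)$ and for all $i$,
$$
\|N\|=O(\sqrt m),\qquad |N_i\bar v|=O(\sqrt g),\qquad \|N_{i+1}N_i^{\mathsf T}\|=O(\sqrt{mg}).
$$
For the last bound, condition on $N_i$ and use nets in $\mathbb R^g$. It follows that
$$
X_{i+1}X_i^{\mathsf T}/(\lambda g)=e_{i+1}e_i^{\mathsf T}+E_i,\qquad \|E_i\|=O(\lambda^{-1/2}+\sqrt c)\le1/100 .
$$

Consider the cone of vectors whose component orthogonal to $e_i$ is at most a tenth of their component along $e_i$. The matrix above maps it into the corresponding cone around $e_{i+1}$, and multiplies the axial component by at least $0.98$. Let $M$ be the product of the first $t$ such matrices. Then $Me_1$ lies in the cone around $e_{t+1}$, and $|Me_1|\ge0.98^t$.

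The product of the two largest singular values is submultiplicative, so $\sigma_1(M)\sigma_2(M)\le0.0101^t$. Hence $\sigma_2(M)\le m^{-3}0.98^t$. With probability $1-o(1)$ we have $|Mz|\ge m^{-2}\sigma_1(M)$. Both $Mz$ and $Me_1$ then make an angle $O(1/m)$ with the line of the top left singular vector.

Thus, up to scaling, Phase 1 ends with $x=X_{t+1}^{\mathsf T}z'$, where $|z'|=1$ and $|\langle z',e_{t+1}\rangle|\ge0.9$. This gives
$$
|\langle x,\bar v\rangle|\ge\tfrac12\sqrt{\lambda g},\qquad |x|=O(\sqrt{\lambda g}+\sqrt m).
$$
In $Xx=\sqrt{\lambda m}\,\langle x,\bar v\rangle\bar u+Nx$, the second term is therefore at most $O(\lambda^{-1/2}+\sqrt c)\le1/2$ times as long as the first. The next two products make angles $O(\lambda^{-1/2})$ with the lines of $v$ and $u$. So their signs are wrong in an $O(1/\lambda)$ fraction of the coordinates.

Rounding errors are amplified by at most $1.01^tm^{O(1)}$. Hence $O(\log m)$ bits per coordinate suffice. ∎

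## 4 Analysis

### 4.1 Overview

We now prove the lower bound. The *cross* $(i,j)$ is the union of row block $i$ and column block $j$. We take $B=\Theta(\lambda^2)$, so that a cross is too small to reveal the colors. The proof establishes the following statements.

- A set of column inputs that is not too small says little about the colors beyond their projection on a subspace of low dimension (§4.3).
- Someone who sees a whole cross cannot name a low-dimensional subspace on which the colors have a long projection (§4.4).
- After some refinement, the messages of the row players can be replaced by separate conditions on single cells. This makes the column blocks independent again (§4.5).
- Suppose the colors have short projections on the subspaces of all the column blocks. The subspace of a column block after the next turn is determined by one cross. So the new projections are longer by a factor of only $\lambda^{O(1)}$ (§4.6).

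### 4.2 A Coupling with a Gaussian Matrix

We let $\theta=(u,v)$ be uniform on all of $\{\pm1\}^{2m}$, and restore the equal class sizes at the end. With $\Phi$ the normal distribution function, choose $\beta,\tau$ such that $\Phi(\beta-\tau)=p$ and $\Phi(-\beta-\tau)=r$. We generate the graph by
$$
Y=\beta uv^{\mathsf T}+W,\qquad A_{xy}=\mathbf 1[Y_{xy}>\tau],
$$
where $W$ has independent standard normal entries. Put
$$
\Lambda=\max\{2,\beta^2m\}=\Theta(\lambda),\qquad B=\lceil10^4\Lambda^2\rceil+1,\qquad m'=m-k .
$$

Let $\mu$ be the law of $W$, and write $\mu[f]$ for the expectation of $f(Y)$ when $Y$ has law $\mu$. We write $\Pr_\theta$ for the law of $Y$ given $\theta$, and $\mathbb E_\theta$ for the uniform average over $\theta$. The density of $\Pr_\theta$ with respect to $\mu$ is
$$
L_\theta(Y)=\exp\big(\langle M_\theta,Y\rangle-|M_\theta|^2/2\big),\qquad M_\theta=\beta uv^{\mathsf T}.
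$$
We use the same notation for any part of the matrix. Since $\mu[L_\theta^2]\le e^{\Lambda m}$, every event $E$ satisfies
$$
\Pr\nolimits_\theta(E)\le\big(e^{\Lambda m}\mu(E)\big)^{1/2}.\tag{1}
$$

The density $L_\theta$ is a product over the cells. By Markov's inequality, the factor of a given cell exceeds $e^{2\Lambda m/B^2}$ with $\Pr_\theta$-probability at most $e^{-\Lambda m/B^2}$. Let $\tilde L_\theta$ be obtained by setting each factor to zero where it exceeds this value. It is again a product over the cells, and $\tilde L_\theta\le e^{2\Lambda m}$.

### 4.3 Large Sets and Small Subspaces

The next statement holds for the standard Gaussian measure $\mu$ on any Euclidean space. We are given finitely many vectors $M_\theta$ and subspaces $V_\theta\ni M_\theta$. For a subspace $V$, let $Y_V$ be the projection of $Y$ on $V$. Define $L^V_\theta$ like $L_\theta$, with $M_\theta$ replaced by its projection on $V$. Thus $L_\theta^V$ is the result of integrating $L_\theta$ over $V^\perp$.

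**Proposition 2.** *Let $G$ be a Borel set, $d\ge1$ an integer and $\delta>0$. There is a finite partition of $G$ into sets $G_\sigma$, with subspaces $V_\sigma$ and functions $b_\sigma\ge0$ of $Y_{V_\sigma}$, such that:*

*(a) each $V_\sigma$ is a sum of at most $d$ of the subspaces $V_\theta$;*

*(b) $\sum_\sigma\mu[b_\sigma]\le d\,\max\{\mu(G),e^{-d\delta}\}$;*

*(c) for every $\theta$ and every function $\psi\ge0$ of $Y_{V_\sigma}$,*
$$
\mu[\mathbf 1_{G_\sigma}L_\theta\,\psi]\le e^\delta\,\mu[b_\sigma L_\theta^{V_\sigma}\psi].
$$

*Proof.* For a set $H$, let $\mu(H\mid V)$ be the function of $Y_V$ obtained by integrating $\mathbf 1_H$ over $V^\perp$. We build a tree whose nodes carry triples $(H_\sigma,V_\sigma,b_\sigma)$. The root carries $(G,\{0\},\rho)$, where $\rho=\max\{\mu(G),e^{-d\delta}\}$.

At a node $\sigma$, start with $H=H_\sigma$ and go through the indices $\theta$ in order. For each one, put $V_{\sigma\theta}=V_\sigma+V_\theta$ and remove from $H$ the set
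$$
H_{\sigma\theta}=\{Y\in H:\ \mu(H\mid V_{\sigma\theta})>e^\delta b_\sigma\}.
$$
This set becomes a child, with $b_{\sigma\theta}=\mu(H_{\sigma\theta}\mid V_{\sigma\theta})$. What remains of $H$ at the end is $G_\sigma$.

Whole fibers are removed, so $b_{\sigma\theta}>e^\delta b_\sigma$ on $H_{\sigma\theta}$. A nonempty set at depth $d$ would have $b_\sigma>e^{d\delta}\rho\ge1$, which is impossible. This proves (a). The sets $H_\sigma$ at any one depth are disjoint subsets of $G$, which proves (b).

By construction, $\mu(G_\sigma\mid V_\sigma+V_\theta)\le e^\delta b_\sigma$ everywhere, for every $\theta$. The function $L_\theta\psi$ depends only on the projection on $V_\sigma+V_\theta$. So the left side of (c) is at most $e^\delta\mu[b_\sigma L_\theta\psi]$. Integrating over $V_\sigma^\perp$ gives (c). ∎

We first apply this to a column block with one cell removed.

**Proposition 3.** *Let $G$ be a Borel set of $m'\times k$ matrices, and let $u',v'$ be the colors of their rows and columns. For all $d,\delta$ as above, one can assign to each $Y\in G$ an orthogonal projection $\Pi(Y)$ of rank at most $d$ such that, for all $\theta$ and $h\ge 0$,*
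$$
\Pr\nolimits_\theta\big(Y\in G,\ \|Y\|^2\le2m',\ |\Pi(Y)u'|^2\le h\big)\le d\,e^{\delta+h}\big(\mu(G)+e^{-d\delta}\big).
$$
*If $G$ is the whole space, then $\Pi=0$.*

*Proof.* Use Proposition 2 with $V_\theta=\{xv'^{\mathsf T}:x\in\mathbb R^{m'}\}$. Then $Y_{V_\sigma}=YQ$ for a projection $Q$ of rank at most $d$. For $Y\in G_\sigma$, let $\Pi$ project on the column space of $YQ$. We have
$$
\log L_\theta^{V_\sigma}=\beta u'^{\mathsf T}YQv'-\frac{\beta^2m'}2|Qv'|^2\le\frac{|(YQ)^{\mathsf T}u'|^2}{2m'}\le\frac{\|YQ\|^2\,|\Pi u'|^2}{2m'} .
$$
In (c), let $\psi$ be the indicator that $\|YQ\|^2\le2m'$ and $|\Pi u'|^2\le h$. Then sum over $\sigma$ using (b). If $G$ is the whole space, nothing is removed from the root, so $Q=0$. ∎

### 4.4 What a Cross Reveals

Call the matrix $Y$ on a cross *opaque* if, for every integer $d\ge m^{2/3}$, every orthogonal projection $\Pi$ of $\mathbb R^{2m}$ of rank at most $d$, and every $h\ge0$,
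$$
\mathbb E_\theta\big[L_\theta(Y)\,\mathbf 1[\,|\Pi\theta|^2>h\,]\big]\le\exp\Big(5d-\frac h{176\Lambda}\Big).\tag{2}
$$
This is a property of the cross alone. Since it concerns all projections, it applies to one that is chosen after seeing the cross.

Let $I$ and $J$ be the groups of people and movies that define the cross. It consists of a central cell $Y_0$ on $I\times J$ and two *arms*, $Y_1$ on $I\times J^c$ and $Y_2$ on $I^c\times J$. Call it *tame* if
$$
\beta\|Y_0\|\le\frac1{20},\qquad \|Y_1\|^2,\ \|Y_2\|^2\le m'\Big(1+\frac1{20\Lambda}\Big).
$$

**Proposition 4.** *A given cross is tame and opaque with probability $1-e^{-\Omega(k)}$.*

*Proof.* A standard Gaussian $a\times a'$ matrix has norm at most $\sqrt a+\sqrt{a'}+x$ with probability at least $1-e^{-x^2/2}$ [4]. Let $e$ be the unit vector along $v_{J^c}$. The matrices $Y_1$ and $W_1$ agree on $e^\perp$. So with probability $1-e^{-\Omega(k)}$,
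$$
\|Y_1\|^2\le|Y_1e|^2+\|W_1\|^2\le(\sqrt{\Lambda k}+2\sqrt k)^2+(\sqrt{m'}+2\sqrt k)^2\le m'+4\sqrt{m'k}+8\Lambda k .
$$
The same holds for $Y_2$, and $\|Y_0\|\le\beta k+3\sqrt k$. Since $k/m'\le10^{-4}\Lambda^{-2}$, the cross is tame.

For opacity, put $d_0=\lceil m^{2/3}\rceil$. Let $V_\theta$ consist of the crosses whose row block has the form $u_Iy^{\mathsf T}$ and whose arm $Y_2$ has the form $y'v_J^{\mathsf T}$, for arbitrary vectors $y,y'$. If $V$ is a sum of at most $d_0$ of these spaces, then
$$
Y_V=(Q_1Y_0,\;Q_1Y_1,\;Y_2Q_2)
$$
for projections $Q_1,Q_2$ of rank at most $d_0$. In particular, $Y_V$ is tame whenever $Y$ is. We claim that if $Y_V$ is tame, then for all $a\in\mathbb R^{2m}$,
$$
\mathbb E_\theta\big[L_\theta^V(Y)\,e^{\langle a,\theta\rangle}\big]\le e^{d_0+11\Lambda|a|^2}.\tag{3}
$$

To prove this, put $x=Q_1u_I$ and $z=Q_2v_J$. Then
$$
\log L^V_\theta\le\beta x^{\mathsf T}Y_0v_J+\beta x^{\mathsf T}Y_1v_{J^c}+\beta u_{I^c}^{\mathsf T}Y_2z-\frac{\beta^2m'}2\big(|x|^2+|z|^2\big).
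$$
Let $a_0,a_1,a_2$ be the parts of $a$ that multiply $\theta_0=(u_I,v_J)$, $v_{J^c}$ and $u_{I^c}$. We average over $v_{J^c}$, using $\cosh y\le e^{y^2/2}$. This contributes to the exponent at most
$$
\tfrac12|\beta Y_1^{\mathsf T}x+a_1|^2\le\frac{\beta^2m'}2\Big(1+\frac1{20\Lambda}\Big)^2|x|^2+\frac{1+20\Lambda}2|a_1|^2\le\Big(\frac{\beta^2m'}2+\frac1{16}\Big)|x|^2+11\Lambda|a_1|^2 .
$$
The average over $u_{I^c}$ is treated in the same way. The central term is at most $|x|\,|Q_3v_J|/20$, where $Q_3$ projects on the row space of $Q_1Y_0$.

Let $Q$ project on $\operatorname{im}Q_1\oplus(\operatorname{im}Q_2+\operatorname{im}Q_3)$, which has dimension at most $3d_0$. The remaining quadratic terms add up to at most $|Q\theta_0|^2/8$. With $\xi$ a standard Gaussian vector,
$$
\mathbb E\,e^{|Q\theta_0|^2/4}=\mathbb E\,e^{\langle Q\xi,\theta_0\rangle/\sqrt2}\le\mathbb E\,e^{|Q\xi|^2/4}\le2^{3d_0/2}.
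$$
By Cauchy–Schwarz, $\mathbb E\,e^{|Q\theta_0|^2/8+\langle a_0,\theta_0\rangle}\le e^{d_0+|a_0|^2}$. This proves (3).

Now fix $a$, and let $G$ be the set of tame crosses with
$$
\mathbb E_\theta\big[L_\theta(Y)e^{\langle a,\theta\rangle}\big]>e^{3d_0+11\Lambda|a|^2}.\tag{4}
$$
Integrate (4) over $G$. Apply Proposition 2 with $d=\delta=d_0$, taking for $\psi$ the indicator that $Y_{V_\sigma}$ is tame. By (3),
$$
e^{3d_0}\mu(G)\le d_0e^{2d_0}\max\{\mu(G),e^{-d_0^2}\},
$$
which forces $\mu(G)\le e^{-d_0^2}$. There are $e^{O(m\log m)}$ vectors $a\in[-m,m]^{2m}$ whose coordinates are multiples of $1/m$. By (1), the probability that the cross is tame and satisfies (4) for one of them is $e^{-\Omega(m^{4/3})}$.

Suppose then that (4) fails for all these vectors. In proving (2) we may assume $h\le2m$. The unit sphere of $\operatorname{im}\Pi$ has a $\frac12$-net of at most $5^d$ points. If $|\Pi\theta|^2>h$, then $\langle e,\theta\rangle>\sqrt h/2$ for some point $e$ of the net. Take $a=e\sqrt h/(44\Lambda)$ and round its coordinates towards zero to multiples of $1/m$. The rounding changes $\langle a,\theta\rangle$ by at most 2 and does not increase $|a|$. Markov's inequality now bounds the left side of (2) by
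$$
5^d\exp\Big(3d_0+2+\frac h{176\Lambda}-\frac h{88\Lambda}\Big)\le\exp\Big(5d-\frac h{176\Lambda}\Big).\qquad∎
$$

### 4.5 Refining the Protocol

Fix a deterministic block protocol with $T\ge1$ turns and messages of $S\ge m$ bits. From now on,
$$
s=10\Lambda ST,\qquad\delta=s^{2/3},\qquad d=\lceil3T^2\delta\rceil .
$$
Note that $2^{ST}\le e^{s/10}$, $\tilde L_\theta\le e^{s/5}$, $B\delta=o(s)$ and $B\log m=o(\delta)$. The sets constructed in this subsection depend only on the bits $A_{xy}$, so there are finitely many of them.

A *box* in a row block is a product of $B$ sets, one for each of its cells. For a nonempty subset $F$ of a box $R$, put
$$
\alpha(F,R)=e^\delta\mu(F)/\mu(R).
$$
We say that $F$ is *spread* in $R$ if every box $R'\subseteq R$ satisfies
$$
\mu(F\cap R')\le\alpha(F,R)\,\mu(R')+e^{-s}\mu(F).\tag{5}
$$
In that case, every product $\phi$ of bounded nonnegative functions of the individual cells satisfies
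$$
\mu[\mathbf 1_F\phi]\le\alpha(F,R)\,\mu[\mathbf 1_R\phi]+e^{-s}\mu(F)\sup\phi .\tag{6}
$$
To see this, scale each factor to have supremum 1 and replace it by its conditional expectation given the bits. Then write it as an average of indicators of its level sets, and apply (5).

We build a tree of depth $T$. Each node $\pi$ carries:

- for each row block $i$, a box $R_i=\prod_jR_{ij}$ and a set $F_i$ spread in it, with $\alpha_i=\alpha(F_i,R_i)$;
- for each column block $j$, a set $G_j\subseteq\prod_iR_{ij}$.

An input *reaches* $\pi$ if it lies in all the $F_i$ and all the $G_j$. An input will reach at most one node at each depth $t$, and that node will determine the first $t$ messages. At the root, every set is the whole space. Let $\phi_{ij}$ be the $\mu$-probability of $G_j$ given cell $(i,j)$, regarded as a function of that cell.

**A column player $j$ speaks.** Split $G_j$ according to the message, and leave everything else unchanged.

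**A row player $i$ speaks.** Split each $R_{ij}$ into parts on which $\phi_{ij}$ vanishes or varies by a factor of at most 2. The nonzero values of $\phi_{ij}$ are at least $\kappa^{m^2}$, so $O(m^2)$ parts suffice. This divides $R_i$ into $m^{O(B)}$ boxes. Divide $F_i$ into *classes* according to the box and the message.

For each class, repeat the following as long as its remainder has measure at least $e^{-s}\mu(F_i)$.

1. Let $F$ be the remainder and $R$ the box of the class.
2. While some box $R'\subseteq R$ violates (5), replace $(F,R)$ by $(F\cap R',R')$.
3. Create a child in which $(F_i,R_i)$ is replaced by $(F,R)$, and each $G_j$ is intersected with the new condition on cell $(i,j)$. Remove $F$ from the remainder.

The last remainder of each class is discarded.

For a node $\pi$ and a row block $i$, define the weight
$$
w_i(\pi)=\Big(\prod_{i'\ne i}\alpha_{i'}\Big)\,\mu\Big[\mathbf 1_{F_i}\prod_j\phi_{ij}\Big],
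$$
and let $f(\pi)=\prod_i\mu(F_i)$.

**Proposition 5.** *The following hold, with sums taken over the nodes at any one depth.*

*(a) $\sum_\pi f(\pi)\le2^{ST}$, and the inputs that are ever discarded have $\mu$-measure at most $e^{-s/2}$.*

*(b) There are at most $\exp(2T^2\delta^2)$ nodes at each depth.*

*(c) For any choice of row blocks $i(\pi)$, we have $1+\sum_\pi w_{i(\pi)}(\pi)\le e^{Bd}$.*

*Proof.* (a) The sum of $f$ over the children of $\pi$ is at most $f(\pi)$ if a row player speaks, and at most $2^Sf(\pi)$ if a column player speaks. This gives the first claim. The inputs discarded at $\pi$ have measure at most $2^Sm^{O(B)}e^{-s}f(\pi)$. Summing over all nodes gives the second.

(b) Call $\mu(F)/\mu(R)$ the density of the pair $(F,R)$. Step 1 starts from a density at least $e^{-s}$ times that of $(F_i,R_i)$. Each replacement in step 2 multiplies the density by more than $e^\delta$. So all densities are at least $e^{-Ts}$, and step 2 makes at most $Ts/\delta$ replacements.

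Each replacement keeps at least a fraction $e^{-s}$ of $F$. Hence every child has $\mu(F)\ge\exp(-s-Ts^2/\delta)\,\mu(F_i)$. These sets are disjoint and $s^2/\delta=\delta^2$, so there are at most $\exp(2T\delta^2)$ children. The same bound holds when a column player speaks.

(c) Put $w(\pi)=\prod_i\alpha_i\prod_j\mu(G_j)$, and let $Z_t$ be its sum at depth $t$. Fix $i$ and let $\phi=\prod_j\phi_{ij}$. Then $\mu[\phi]=\prod_j\mu(G_j)$ and $\phi\le\prod_{i'\ne i}\mu(R_{i'})$. Since $\alpha_{i'}\mu(R_{i'})=e^\delta\mu(F_{i'})$, inequality (6) gives
$$
w_i(\pi)\le w(\pi)+e^{-s+B\delta}f(\pi).
$$
By (a), it follows that $\sum_\pi w_{i(\pi)}(\pi)\le Z_t+1$.

If a column player speaks at $\pi$, the values of $w$ at the children add up to $w(\pi)$. Suppose that row player $i$ speaks, and let $(F,R)$ belong to a child. On $R$, the function $\phi$ vanishes or varies by a factor of at most $2^B$. Therefore
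$$
\alpha(F,R)\,\mu[\mathbf 1_R\phi]\le2^Be^\delta\mu[\mathbf 1_F\phi].
$$
The left side, multiplied by $\prod_{i'\ne i}\alpha_{i'}$, is the value of $w$ at the child. So these values add up to at most $2^Be^\delta w_i(\pi)$.

We conclude that $Z_0=e^{B\delta}$ and $Z_{t+1}\le2^Be^\delta(Z_t+1)$. By induction, $Z_t+2\le e^{(B+2t+1)\delta}\le e^{Bd}$. ∎

### 4.6 One Turn

Fix a node $\pi$ and a cell $(i,j)$. Each value of the bits in this cell determines a section of $G_j$. This section is a set of matrices on the rest of column block $j$, and its measure is $\phi_{ij}$. Apply Proposition 3 to every section, with the present $d$ and $\delta$. We obtain a projection $\Pi^\pi_{ij}$ that is a function of column block $j$, by a rule that depends only on $G_j$ and $i$. We regard it as a projection of $\mathbb R^{2m}$.

We say that the run is *$h$-quiet at time $t$* if the input reaches a node $\pi$ at depth $t$ and $|\Pi_{ij}^\pi\theta|^2\le h$ for all $i,j$. At the root, all these projections are zero.

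Let $\mathcal G$ be the event that all crosses are tame and opaque, that $\tilde L_\theta(Y)=L_\theta(Y)$, and that the input is never discarded. By §4.2, Proposition 4, and Proposition 5(a) with (1),
$$
\Pr(\mathcal G)\ge1-e^{-m^{2/3}}.
$$

**Proposition 6.** *Let $h\ge d$ and $K=880\Lambda B$. Suppose that each node $\pi$ at depth $t$ is assigned a cross, and a projection $\Gamma^\pi$ of rank at most $d$ that is a function of the entries of $Y$ in that cross. Then, with $\pi$ the node reached,*
$$
\Pr\big(\mathcal G,\ \text{the run is $h$-quiet at time }t,\ |\Gamma^\pi\theta|^2>Kh\big)\le e^{-h}+e^{-s/2}.
$$

*Proof.* Fix $\pi$ and $\theta$. Let $(i,j)$ be the cross assigned to $\pi$, and write $Y^+$ for its entries. Let $\Psi$ be the product of $\tilde L_\theta(Y)$ and the indicators of the following events.

- For each $j'\ne j$: column block $j'$ lies in $G_{j'}$, its part outside row block $i$ has squared norm at most $2m'$, and $|\Pi^\pi_{ij'}\theta|^2\le h$.
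- Column block $j$ lies in $G_j$, the cross $Y^+$ is opaque, and $|\Gamma^\pi\theta|^2>Kh$.

The norm conditions follow from tameness. So the $\Pr_\theta$-probability that the event in the proposition occurs at $\pi$ is at most $\mu[\Psi\prod_{i'}\mathbf 1_{F_{i'}}]$.

*Removing the row sets.* Take $i'\ne i$, and fix all entries outside row block $i'$. Each column block meets this row block in one cell, and so does the cross. Hence $\Psi$ is a product of functions of the cells of row block $i'$, and (6) applies. Apply it for each $i'\ne i$ in turn. Since $\Psi\le e^{s/5}$, we get
$$
\mu\Big[\Psi\prod_{i'}\mathbf 1_{F_{i'}}\Big]\le\Big(\prod_{i'\ne i}\alpha_{i'}\Big)\mu[\Psi\mathbf 1_{F_i}]+B\,e^{-4s/5+B\delta}f(\pi).\tag{7}
$$
In each error term, a row block already treated contributes $\alpha_{i'}\mu(R_{i'})=e^\delta\mu(F_{i'})$, and any other contributes $\mu(F_{i'})$. By Proposition 5(a), the error terms of all nodes add up to at most $e^{-s/2}$.

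*Integrating outside the cross.* In the main term of (7), bound $\tilde L_\theta$ by $L_\theta$ and fix $Y^+$. The remaining integral factors over the column blocks $j'\ne j$. By Proposition 3 and $\delta\le d\le h$, the factor of $j'$ is at most $e^{3h}(\phi_{ij'}+e^{-d\delta})$. This bound does not involve $\theta$.

*Averaging over the colors.* The only remaining dependence on $\theta$ is through $L_\theta(Y^+)\,\mathbf 1[\,|\Gamma^\pi\theta|^2>Kh\,]$. Here $Y^+$ is opaque and determines $\Gamma^\pi$, so (2) applies. The average of the main term of (7) is therefore at most
$$
e^{3Bh+5d-5Bh}\Big(\prod_{i'\ne i}\alpha_{i'}\Big)\,\mu\Big[\mathbf 1_{F_i}\mathbf 1_{G_j}\prod_{j'\ne j}\big(\phi_{ij'}+e^{-d\delta}\big)\Big].
$$
Expand the product, using $\phi_{ij'}\le1$ and $\alpha_{i'}\le e^\delta$. The expression is at most
$$
e^{5d-2Bh}\big(w_i(\pi)+2^Be^{B\delta-d\delta}\big).
$$
Since $d\delta\ge3T^2\delta^2$, Proposition 5(b) shows that the second terms in the bracket add up to at most 1 over all nodes. By Proposition 5(c), the total is at most $e^{5d-2Bh+Bd}\le e^{-h}$. ∎

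### 4.7 The Whole Run

We can now follow the projections from the root to the output.

**Theorem 1.** *In the model of §2, with $B=\Theta(\lambda^2)$ as in §4.2, consider any randomized block protocol with $T\ge1$ turns and messages of $S\ge m$ bits. With probability at least $1-e^{-\sqrt m}$, its output has imbalance at most*
$$
\sqrt m\;S^{1/3}\,\lambda^{CT},
$$
*where $C$ depends only on $\kappa$.*

*Consequently, for fixed $0<\epsilon\le1/2$, an algorithm with $m^{3/2-\epsilon}$ bits of memory that reaches imbalance $m^{1-\epsilon/6}$ with probability at least $1/m$ must make*
$$
\Omega\Big(\frac{\epsilon\log m}{\lambda^2\log\lambda}\Big)
$$
*scans of the two files.*

*Proof.* It suffices to prove the first claim for each fixing of the random bits. Put $h_t=K^td$. The run is $h_0$-quiet at time 0.

Suppose that it is $h_t$-quiet at time $t$, at the node $\pi$. Let $\pi'$ be the child reached, and fix a cell $(i',j')$.

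- If row player $i$ speaks, then row block $i$ determines $\pi'$. So $\Pi^{\pi'}_{i'j'}$ is a function of the cross $(i,j')$.
- If column player $j'$ speaks, then $\Pi^{\pi'}_{i'j'}$ is a function of column block $j'$, and hence of the cross $(1,j')$.
- If another column player speaks, then $\Pi^{\pi'}_{i'j'}=\Pi^\pi_{i'j'}$.

Apply Proposition 6 with $\Gamma^\pi=\Pi^{\pi'}_{i'j'}$ in the first two cases. Take $\Gamma^\pi=0$ in the third case and wherever it is undefined. A union bound over the cells shows that the probability that $\mathcal G$ holds, and that the run is $h_t$-quiet at time $t$ but not $h_{t+1}$-quiet at time $t+1$, is at most $B^2(e^{-d}+e^{-s/2})$.

The node at depth $T$ determines the output. Apply Proposition 6 once more, with $\Gamma^\pi$ the projection on the span of $(\hat u,0)$ and $(0,\hat v)$. Except with probability $e^{-\Omega(m^{2/3})}$ in all,
$$
\langle\hat u,u\rangle^2+\langle\hat v,v\rangle^2\le m\,|\Gamma^\pi\theta|^2\le m\,K^{T+1}d .
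$$
Here $K=O(\lambda^3)$ and $d=O(T^2(\lambda ST)^{2/3})$. So the right side is at most $m\,S^{2/3}\lambda^{2CT}$.

A uniform $\theta$ has equal class sizes in both categories with probability $\Theta(1/m)$. Conditioning on this multiplies the failure probability by $O(m)$, which proves the first claim.

For the second, $P$ scans give $T=BP$ turns, and $\sqrt m\,S^{1/3}=m^{1-\epsilon/3}$. Hence $\lambda^{CBP}\ge m^{\epsilon/6}$. ∎

## 5 Extensions

### 5.1 More people than movies

Suppose that there are $n$ people, where $m\le n\le cm$ for a constant $c$. Start from an $n\times n$ instance with independent colors, and let the players ignore the last $n-m$ movies. This changes $\lambda$ by a constant factor, and the proof used only $\lambda=O(\log m)$. Conditioning on equal class sizes among the retained vertices again costs a factor $O(m)$. So the bound on the number of scans continues to hold, with a constant that depends on $c$.

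### 5.2 Several colors

Suppose that there are $\ell$ equal classes in each category, with $\ell$ fixed. The players can place a two-color instance with $2m/\ell$ vertices per category at publicly chosen random positions. All other edges can be generated from public randomness, since their probabilities do not depend on the two hidden colors. An algorithm that misplaces only $o(m)$ movies separates these two colors. It therefore obeys the same bound on the number of scans, with a constant that depends on $\ell$.

### 5.3 What remains open

Theorem 1 says nothing for memory between $m^{3/2}$ and $m^2$, and it leaves a gap of $\log\lambda$ against Proposition 1. It does not cover sparse graphs. Nor does it cover algorithms that advance through both files at the same time, since a single message could then depend on a whole cross.

## 6 Application: Broadcast Protocols

Suppose that every person and every movie is a processor that knows only its own edges. In each round, every processor broadcasts a message to all the others. Chen and Grossman [2] prove average-case lower bounds in this kind of model for planted cliques in directed graphs, where each edge is given to one processor. In our setting, each edge is known at both ends.

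**Theorem 2.** *In the model of §2, let $\lambda$ be a sufficiently large constant and fix $0<\epsilon<1/2$. With messages of $m^{1/2-\epsilon}$ bits, $\Theta(\log m)$ rounds are necessary and sufficient for 99 percent of the movies to announce their colors correctly, up to a global exchange, with probability at least $2/3$.*

*Proof.* Each player of a block protocol can announce the messages of the vertices that define its block. So a round takes $2B$ turns of at most $m^{3/2-\epsilon}$ bits, and announcing the colors takes one more round. Theorem 1 gives the lower bound.

The algorithm of §3 computes $O(\log m)$ matrix-vector products. Each takes one round with messages of $O(\log m)$ bits, so Proposition 1 gives the upper bound. ∎
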